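# A short proof of the convergence rate in marginal quantile regression for varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao, Zhang and Lian (2018) showed that the quadratic inference function of a quantile varying coefficient model with longitudinal data has a local minimizer attaining the optimal nonparametric rate. We give an elementary proof. Under their conditions, the existence statement follows at once because the criterion is a step function. Our main argument proves more when the covariates and the within-subject covariance of the quantile scores are nondegenerate: every minimizer over a fixed neighborhood of the truth attains the rate, and so does every global minimizer if the identity is a basis matrix. For this result the covariates are bounded and the quantile restriction holds given all covariates of a subject. Apart from standard spline facts, the proof needs only a variational formula, a leave-one-out identity and the scalar Bernstein inequality.

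**Keywords** B-spline · Convergence rate · Longitudinal data · Quadratic inference function · Quantile regression

## 1 Introduction

Covariate effects in a longitudinal study often change with time. The varying coefficient model of Hastie and Tibshirani (1993) allows for this by writing

$$y_{ij}=X_{ij}^T\alpha(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i, \tag{1}$$

with covariates $X_{ij}\in\mathbb R^p$, times $t_{ij}\in[0,1]$ and unknown functions $\alpha=(\alpha_1,\dots,\alpha_p)^T$.

Kim (2007) and Wang et al. (2009) fitted quantile versions of (1) by splines, minimizing the convex check loss. The quadratic inference function (QIF) of Qu et al. (2000) also exploits the correlation within subjects. It was combined with splines in mean regression by Qu and Li (2006), Xue et al. (2010) and Wang et al. (2014), and Leng and Zhang (2014) applied it to linear quantile regression.

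Zhao et al. (2018) brought these two lines together. Their main theorem gives a local minimizer of the quantile QIF with squared $L_2$ error of order $n^{-2r/(2r+1)}$, for smoothness $r>1/2$. The criterion is discontinuous and its dimension diverges, and they report treating these difficulties by empirical process theory. (We rely on the article's description of the proof, as we have not had access to its supplementary file.) The QIF also contains the inverse of a random matrix of growing order. Wang et al. (2014) single out bounding its eigenvalues as a key step, even in mean regression.

In this paper, we avoid expanding the criterion and need no eigenvalue bound for any random matrix of growing order. The QIF is a maximum over a multiplier. Choosing opposite multipliers at two parameter values bounds the *sum* of the two QIF values from below by a scalar sum, in which the leading noise term cancels. Bernstein's inequality controls that sum, and a leave-one-out calculation bounds the QIF at the spline approximation of $\alpha$. Under a nondegeneracy condition, these two bounds locate all minimizers over a fixed neighborhood. The existence statement as printed needs no such condition, and we prove it separately.

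The ingredients have precedents. The variational formula and the use of a trial multiplier come from generalized empirical likelihood (Newey and Smith 2004; Donald et al. 2003). Summing leverages after leaving out one observation is the device of Forster and Warmuth (2002); see also Mourtada et al. (2021). Jing et al. (2026) use ridge regularization and deletion for the same quadratic form in fixed dimension. Grid arguments with Bernstein's inequality are standard in spline quantile regression (He and Shi 1994), as is passing from local to global bounds along rays (Hjort and Pollard 1993). Our contribution is the two-point inequality (A.5) and the moment bound of Lemma 1, which together replace the expansion.

Section 2 defines the estimator and states the results, and Sect. 3 contains concluding remarks. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Estimation based on QIF

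Subjects are independent, and $D_i=\{(X_{ij},t_{ij}):j\le m_i\}$ denotes the design of subject $i$. Given $D_i$, the error $\epsilon_{ij}$ has density $f_{ij}$ and $\tau$-th quantile zero, for a fixed $\tau\in(0,1)$. Conditioning on all of $D_i$ is the usual convention for marginal models, since non-diagonal estimating equations can otherwise be biased (Pepe and Anderson 1994). As in the theory of Zhao et al. (2018), the matrices $\Gamma_i=\mathrm{diag}\{f_{i1}(0),\dots,f_{im_i}(0)\}$ are treated as known.

Let $B_l(t)$ be the vector of B-splines of order $d$ on $[0,1]$ with $K_l$ interior knots, scaled so that its $J_l=K_l+d$ entries sum to $\sqrt{J_l}$. Put $q=\sum_lJ_l$ and $\gamma=(\gamma_1^T,\dots,\gamma_p^T)^T\in\mathbb R^q$. Define $U_{ij}\in\mathbb R^q$ by $U_{ij}^T\gamma=\sum_lx_{ijl}B_l^T(t_{ij})\gamma_l$, and let $U_i$ have rows $U_{ij}^T$. With $\psi_\tau(u)=\tau-I(u<0)$ acting componentwise, write $\psi_i(\gamma)=\psi_\tau(y_i-U_i\gamma)$.

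Given known symmetric basis matrices $M_{1i},\dots,M_{vi}$, the extended score is

$$S_i(\gamma)=\begin{pmatrix}U_i^T\Gamma_iM_{1i}\psi_i(\gamma)\\ \vdots\\ U_i^T\Gamma_iM_{vi}\psi_i(\gamma)\end{pmatrix}\in\mathbb R^{vq}.$$

With $S=n^{-1}\sum_iS_i$ and $\Sigma_n=n^{-1}\sum_iS_iS_i^T$, the QIF is

$$Q_n(\gamma)=nS^T(\gamma)\Sigma_n^{-1}(\gamma)S(\gamma), \tag{2}$$

where the Moore–Penrose inverse is used if $\Sigma_n$ is singular. A minimizer $\hat\gamma$ gives the estimators $\hat\alpha_l=B_l^T\hat\gamma_l$. Since $Q_n$ takes finitely many values, it attains its minimum on every nonempty set.

### 2.2 Theoretical properties

Throughout, $p$, $v$ and $d$ are fixed, and all bounds are uniform in $i$, $j$ and $n$. The first seven conditions are those of Zhao et al. (2018).

- **(C1)** $m_i\le m$ for a constant $m$.
- **(C2)** On a fixed neighborhood of zero, $f_{ij}$ is bounded above and away from zero, and $f_{ij}'$ is bounded.
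- **(C3)** Each $\alpha_l$ is Hölder smooth of order $r>1/2$, and $d\ge r+1$.
- **(C4)** The covariates $X_{ij}$ are bounded.
- **(C5)** The density of $t_{ij}$ given $X_{ij}$ lies between two positive constants on $[0,1]$.
- **(C6)** The knots are quasi-uniform, and $K_l\asymp n^{1/(2r+1)}$.
- **(C7)** Each $M_{ki}$ has eigenvalues bounded away from zero and infinity.

The source words (C4) as boundedness in probability and then refers to it as a boundedness assumption. We read it as uniform boundedness. From (C7) we use only that the $M_{ki}$ have bounded norms and that, for some constants $a_1,\dots,a_v$ and $c>0$,

$$M_i:=\sum_{k=1}^v a_kM_{ki}\succeq cI. \tag{3}$$

Under (C7) one can take $M_i=M_{1i}$. Property (3) also allows indefinite basis matrices, such as the exchangeable one. Indeed, it holds whenever the identity is a basis matrix, and whenever $\sum_ka_kM_{ki}$ is an inverse working correlation matrix, which is then at least $I/m$.

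The following is Theorem 1 of Zhao et al. (2018).

**Theorem 1** *Under Conditions (C1)–(C7), $Q_n$ has a local minimizer $\hat\gamma$ for which*

$$\|\hat\alpha_l-\alpha_l\|_2^2=O_p\big(n^{-2r/(2r+1)}\big),\qquad l=1,\dots,p. \tag{4}$$

**Remark 1** Read literally, Theorem 1 holds for a simple reason: a step function has a local minimum wherever it is flat. That proof, given in the Appendix, uses neither (C4) nor the choice of conditioning variables. It does not show that minimizing $Q_n$ leads to a good estimator. For that purpose one must show, in the manner of Fan and Li (2001), that $Q_n$ is strictly larger away from the truth. Theorem 2 does so without using flatness.

A statement of this kind requires some nondegeneracy. For example, (C1)–(C7) permit $x_{ij1}=x_{ij2}$, in which case only $\alpha_1+\alpha_2$ is identified. We use the following condition.

- **(C8)** The eigenvalues of $E(X_{ij}X_{ij}^T)$ and of $\mathrm{cov}\{\psi_\tau(\epsilon_i)\mid D_i\}$ are bounded away from zero.

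The second matrix is $\tau(1-\tau)$ times the true within-subject correlation matrix of the scores, whose inverse the basis matrices are meant to approximate. For $\eta>0$, define

$$\mathcal N=\Big\{\gamma:\max_l\|B_l^T\gamma_l-\alpha_l\|_\infty\le\eta\Big\}.$$

**Theorem 2** *Under Conditions (C1)–(C8), there is a constant $\eta>0$ such that the following hold.*

*(a) The rate (4) holds uniformly over all minimizers of $Q_n$ on $\mathcal N$. With probability tending to one, they are all interior to $\mathcal N$, and hence are local minimizers of $Q_n$.*

*(b) If one can take $M_i=I$ in (3), then (4) holds uniformly over all minimizers of $Q_n$ on $\mathbb R^q$.*

**Remark 2** Theorem 2 remains true if (C8) is replaced by the assumption that $\Sigma_n^{-1}(\gamma^0)$ exists with probability tending to one and has norm $O_p(1)$. Here $\gamma^0$ is the spline approximation in (A.1). Thus we also cover the setting in which the weight matrix in (2) is taken to be well conditioned, and there the proof is shorter still.

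Condition (C8) has the advantage of allowing a singular $\Sigma_n$, which occurs in ordinary examples. Suppose the model has an intercept, $m_i=m$, $\Gamma_i$ is a multiple of $I$, $M_{1i}=I$ and $M_{2i}=\mathbf 1\mathbf 1^T-I$. Choose $\theta$ with $U_i\theta=\mathbf 1$ for all $i$. Then $((m-1)\theta^T,-\theta^T)S_i(\gamma)=0$ identically.

## 3 Concluding remarks

Under (C1)–(C8), the rate of the quantile QIF estimator follows from two estimates. The criterion is $O_p(q)$ at the spline approximation $\gamma^0$, and near the truth $Q_n(\gamma^0)+Q_n(\gamma)$ grows at least like $n|\gamma-\gamma^0|^2$. The argument covers the whole range $r>1/2$ and loses no logarithmic factor.

Several questions remain. The covariance part of (C8) enters only in Lemma 1, and we do not know whether it can be removed from Theorem 2. We have not treated estimated densities, nor the smoothed and penalized estimators of Zhao et al. (2018).

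## Appendix: Technical proofs

We write $|\cdot|$ for the Euclidean norm. Positive constants $c$ and $C$ may change from line to line, and $n$ is taken sufficiently large. By (C3) and (C6),

$$q^{-2r}\asymp q/n\asymp n^{-2r/(2r+1)},\qquad q\log n=o(\sqrt n).$$

We use two standard properties of splines with quasi-uniform knots. Under (C3) there is a nonrandom $\gamma^0$ with

$$\max_l\|B_l^T\gamma_l^0-\alpha_l\|_\infty\le Cq^{-r} \tag{A.1}$$

(De Boor 2001, Chap. XII). Also, for every coefficient vector $\theta_l$,

$$c|\theta_l|\le\|B_l^T\theta_l\|_2\le C|\theta_l|,\qquad \|B_l^T\theta_l\|_\infty\le\sqrt q\,|\theta_l|. \tag{A.2}$$

The first part is the stability of the B-spline basis (DeVore and Lorentz 1993, Chap. 5). The second holds because the entries of $B_l$ are nonnegative and sum to $\sqrt{J_l}$.

Put $e_{ij}=y_{ij}-U_{ij}^T\gamma^0=\epsilon_{ij}+R_{ij}$, where $R_{ij}$ is a function of $(X_{ij},t_{ij})$.

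**Proof of Theorem 1** Each $\epsilon_{ij}$ has a conditional density, so almost surely no $e_{ij}$ is zero. All the $\psi_i(\gamma)$, and hence $Q_n(\gamma)$, are then constant near $\gamma^0$. Thus $\gamma^0$ is a local minimizer, and (A.1) gives (4). ∎

From now on we assume (C1)–(C8). By (C4), (A.1) and (A.2), we have $|R_{ij}|\le Cq^{-r}$ and $|U_{ij}|\le C\sqrt q$. Write $U_{ij}^T\theta=X_{ij}^Tg(t_{ij})$ with $g_l=B_l^T\theta_l$. By (C5), its second moment is comparable to $\int_0^1g^TE(X_{ij}X_{ij}^T)g\,dt$. Hence (C4), (C8) and (A.2) give

$$cn|\theta|^2\le\sum_iE|U_i\theta|^2\le Cn|\theta|^2. \tag{A.3}$$

The vector $\sum_iS_i$ lies in the range of $\sum_iS_iS_i^T$, so completing the square gives

$$Q_n(\gamma)=\max_{b\in\mathbb R^{vq}}\sum_i\big[2b^TS_i(\gamma)-\{b^TS_i(\gamma)\}^2\big]. \tag{A.4}$$

For $\theta\in\mathbb R^q$ and $\lambda>0$, put $w_i=w_i(\theta)=M_i\Gamma_iU_i\theta$ and $b=\lambda(a_1\theta^T,\dots,a_v\theta^T)^T$. Then $b^TS_i(\gamma)=\lambda w_i^T\psi_i(\gamma)$, and $|\psi_i(\gamma)|^2\le m$. Use $b$ in (A.4) at $\gamma^0$, use $-b$ at $\gamma$, and add. For all $\gamma$ and $\theta$ we obtain

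$$Q_n(\gamma^0)+Q_n(\gamma)\ge2\lambda\sum_i\big[w_i^T\{\psi_i(\gamma^0)-\psi_i(\gamma)\}-\lambda m|w_i|^2\big]. \tag{A.5}$$

Let $Z(\theta)$ denote the sum on the right when $\gamma=\gamma^0+\theta$.

**Lemma 1** *$EQ_n(\gamma^0)\le Cq$.*

*Proof* Condition on all the designs and drop the argument $\gamma^0$. Then $S_i=G_i\psi_i$, with fixed matrices $G_i$ and independent vectors $\psi_i$. By (C2), $\psi_i$ differs from $\psi_\tau(\epsilon_i)$ with probability at most $Cq^{-r}$. Thus $\mu_i=E\psi_i$ satisfies $|\mu_i|\le Cq^{-r}$, and by (C8), $E\psi_i\psi_i^T\succeq\kappa I$ for a constant $\kappa>0$.

For $\delta>0$, put $W=\delta I+\sum_iS_iS_i^T$, $T=\sum_iS_i$ and $b=W^{-1}T$. As $\delta\downarrow0$, $T^TW^{-1}T$ increases to $Q_n$, and

$$T^TW^{-1}T=2b^TT-b^TWb\le\sum_i\{1-(1-b^TS_i)^2\}. \tag{A.6}$$

Let $W_i=W-S_iS_i^T$, $b_i=W_i^{-1}(T-S_i)$ and $\ell_i=S_i^TW_i^{-1}S_i$. The Sherman–Morrison identity $W^{-1}S_i=W_i^{-1}S_i/(1+\ell_i)$ gives

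$$1-b^TS_i=\frac{1-b_i^TS_i}{1+\ell_i},\qquad h_i:=S_i^TW^{-1}S_i=\frac{\ell_i}{1+\ell_i}.$$

Moreover, $\sum_ih_i=\mathrm{tr}\{W^{-1}(W-\delta I)\}\le vq$.

Let $E_i$ denote expectation over $\psi_i$ alone. Neither $g_i=G_i^Tb_i$ nor $L_i=m\,\mathrm{tr}(G_i^TW_i^{-1}G_i)$ depends on $\psi_i$. We have $\ell_i\le L_i$ and $E_i\ell_i\ge\kappa L_i/m$, so that

$$E_ih_i\ge\frac{\kappa}{m}\,\frac{L_i}{1+L_i}.$$

Also,

$$E_i(1-b_i^TS_i)^2\ge1-2g_i^T\mu_i+\kappa|g_i|^2\ge1-|\mu_i|^2/\kappa.$$

Therefore

$$1-E_i(1-b^TS_i)^2\le1-\frac{1-|\mu_i|^2/\kappa}{(1+L_i)^2}\le\frac{2L_i}{1+L_i}+\frac{|\mu_i|^2}{\kappa}\le\frac{2mE_ih_i+|\mu_i|^2}{\kappa}.$$

Take expectations in (A.6) and let $\delta\downarrow0$. This gives $EQ_n\le(2mvq+Cnq^{-2r})/\kappa\le Cq$. ∎

**Lemma 2** *There are constants $\eta,\lambda,c_0>0$ such that, with probability tending to one, $Z(\theta)\ge c_0n|\theta|^2$ for all $\theta$ in*

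$$\Theta=\{\theta:\gamma^0+\theta\in\mathcal N,\ |\theta|^2\ge q/n\}.$$

*Proof* We take $\eta,\lambda\le1$; the constants $c$ and $C$ in this proof do not depend on them. Fix $\theta\in\Theta$, and put $u_i=U_i\theta$ and $\beta=\sqrt q\,|\theta|$. Then $\beta\ge1/n$ and $|w_i|\le C|u_i|$. By (A.1) and (A.2), we also have $|\theta|\le C$ and $|u_i|\le C\min(\eta,\beta)$.

Shift each threshold slightly in the unfavorable direction, by setting

$$\tilde u_{ij}=u_{ij}-\frac{\mathrm{sgn}(w_{ij})}{n},\qquad \Delta_{ij}=I(e_{ij}<\tilde u_{ij})-I(e_{ij}<0),\qquad Y_i(\theta)=w_i^T\Delta_i-\lambda m|w_i|^2.$$

If $|\theta'-\theta|\le\sqrt q/n^2$, then $|U_{ij}^T(\theta'-\theta)|\le1/n$, and so $w_{ij}I(e_{ij}<U_{ij}^T\theta')\ge w_{ij}I(e_{ij}<\tilde u_{ij})$. Replacing $w_i(\theta')$ by $w_i(\theta)$ changes the $i$-th term of $Z(\theta')$ by at most $C/n$. Hence

$$Z(\theta')\ge\sum_iY_i(\theta)-C\qquad\text{whenever }|\theta'-\theta|\le\sqrt q/n^2. \tag{A.7}$$

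For small $\eta$, (C2) gives $E(\Delta_{ij}^2\mid D_i)\le C(|u_{ij}|+1/n)\le C\beta$ and

$$E(\Delta_{ij}\mid D_i)=\int_0^{\tilde u_{ij}}f_{ij}(x-R_{ij})\,dx=f_{ij}(0)u_{ij}+O(\eta|u_{ij}|+1/n).$$

It follows that

$$E(Y_i\mid D_i)\ge u_i^T\Gamma_iM_i\Gamma_iu_i-C(\eta+\lambda)|u_i|^2-C/n,$$

$$|Y_i|\le C\beta,\qquad E(Y_i^2\mid D_i)\le C\beta|u_i|^2.$$

By (3) and (C2), we can fix $\eta$ and $\lambda$ so small that $E(Y_i\mid D_i)\ge c|u_i|^2-C/n$. Since $n|\theta|^2\ge q\to\infty$, (A.3) yields a constant $c_1>0$ with

$$\sum_iEY_i\ge2c_1n|\theta|^2,\qquad\sum_iEY_i^2\le C\beta n|\theta|^2.$$

Bernstein's inequality states that, for independent $Y_i$ with $|Y_i|\le B$ and $\sum_iEY_i^2\le V$, and for $x>0$,

$$P\Big\{\sum_i(Y_i-EY_i)\le-x\Big\}\le\exp\{-x^2/(2V+2Bx)\}.$$

Taking $x=c_1n|\theta|^2$, we get

$$P\Big\{\sum_iY_i(\theta)<c_1n|\theta|^2\Big\}\le\exp(-cn|\theta|^2/\beta)\le\exp(-c\sqrt n). \tag{A.8}$$

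Partition $\mathbb R^q$ into cubes of side $n^{-2}$, and choose one point of $\Theta$ in each cube that meets $\Theta$. There are at most $(Cn^2)^q$ such points. The probability that the event in (A.8) occurs at any of them is at most $\exp(Cq\log n-c\sqrt n)\to0$.

Suppose it occurs at none. Let $\theta'\in\Theta$, and let $\theta$ be the chosen point of its cube. Then $|\theta|\ge|\theta'|/2$, and (A.7) gives $Z(\theta')\ge c_1n|\theta'|^2/4-C\ge c_1n|\theta'|^2/8$. ∎

**Proof of Theorem 2** We work on the event of Lemma 2, with $\eta$ and $\lambda$ now fixed.

(a) Since $\gamma^0\in\mathcal N$, every minimizer $\hat\gamma$ on $\mathcal N$ has $Q_n(\hat\gamma)\le Q_n(\gamma^0)$. Either $|\hat\gamma-\gamma^0|^2<q/n$, or (A.5) and Lemma 2 give

$$2\lambda c_0n|\hat\gamma-\gamma^0|^2\le Q_n(\gamma^0)+Q_n(\hat\gamma)\le2Q_n(\gamma^0).$$

By Lemma 1 and Markov's inequality, $|\hat\gamma-\gamma^0|^2=O_p(q/n)$, uniformly over the minimizers. Now (A.1) and (A.2) give (4). They also give $\|\hat\alpha_l-\alpha_l\|_\infty=O_p(q/\sqrt n)=o_p(1)$, so the minimizers are interior with probability tending to one.

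(b) Take $M_i=I$. Any $\gamma\notin\mathcal N$ can be written as $\gamma^0+s\theta$, with $s>1$ and $\gamma^0+\theta$ on the boundary of $\mathcal N$. By (A.1) and (A.2), $|\theta|^2\ge\eta^2/(4q)\ge q/n$, so $\theta\in\Theta$.

Now $w_{ij}=f_{ij}(0)U_{ij}^T\theta$ has the sign of $U_{ij}^T\theta$, so $w_{ij}I(e_{ij}<sU_{ij}^T\theta)$ is nondecreasing in $s$. Hence (A.5) and Lemma 2 give

$$Q_n(\gamma^0)+Q_n(\gamma)\ge2\lambda Z(\theta)\ge cn/q.$$

Since $Q_n(\gamma^0)=O_p(q)=o_p(n/q)$, with probability tending to one $Q_n(\gamma)>Q_n(\gamma^0)$ for all $\gamma\notin\mathcal N$. Every global minimizer then lies in $\mathcal N$, and (a) applies. ∎

**Proof of Remark 2** Condition (C8) was used only for the lower bound in (A.3) and for $Q_n(\gamma^0)=O_p(q)$. We derive both from the alternative assumption.

For $b=(\theta^T,0,\dots,0)^T$, we have $C\sum_i|U_i\theta|^2\ge nb^T\Sigma_n(\gamma^0)b$. The right side is at least $cn|\theta|^2$ with probability at least $1/2$. Taking expectations gives the lower bound in (A.3).

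Next, $|S_i|^2\le Cq$. The bound $|\mu_i|\le Cq^{-r}$ and the upper bound in (A.3) give $|b^TES(\gamma^0)|\le Cq^{-r}$ for every unit vector $b$. By independence, $nE|S(\gamma^0)|^2\le C(q+nq^{-2r})\le Cq$. Hence $Q_n(\gamma^0)\le\|\Sigma_n^{-1}(\gamma^0)\|\,n|S(\gamma^0)|^2=O_p(q)$. ∎
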